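\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\er}{\mathbf{r}}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\met}{\mathsf{m}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal dimension-free uniform concentration bound\\ for logistic regression without independence}
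\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a dimension-free uniform concentration bound for the empirical risk of ball-constrained logistic regression in which the observations need not be independent, identically distributed, or mixing.
It contains the bound of Nakakita (2024) for i.i.d.\ samples and keeps the same concentration hypothesis on the inputs.
Dependence contributes one additional term, an explicit function of the spectrum of the second-moment matrix.
A lower bound shows that the resulting rate is optimal up to absolute constants for every second-moment matrix, radius, sample size, and confidence level.
In particular, the effective-rank condition for the uniform law of large numbers survives under dependence, whereas the Rademacher complexity bound can fail by a factor of order $n^{1/4}$.

\medskip
\noindent\textbf{MSC2020 Subject Classification:} Primary 62J12; secondary 60E15
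\end{abstract}

\section{Introduction}

Logistic regression predicts a label $Y\in\{0,1\}$ from an input $X\in\R^p$ by assigning the probability $\sigma(\ip{X}{\theta})$ to the event $Y=1$, where $\sigma(x)=1/(1+e^{-x})$.
Given observations $(X_1,Y_1),\ldots,(X_n,Y_n)$, the constrained maximum likelihood estimator minimizes
\begin{equation}
\Risk_n(\theta):=\frac1n\sum_{i=1}^n\Bigl(-Y_i\log\sigma(\ip{X_i}{\theta})-(1-Y_i)\log\bigl(1-\sigma(\ip{X_i}{\theta})\bigr)\Bigr)
\end{equation}
over the Euclidean ball $B[R]$ of radius $R>0$.
Its quality is measured by $\Risk(\theta):=\E[\Risk_n(\theta)]$, and its excess risk over $B[R]$ is at most twice
\begin{equation}
\Delta_n:=\sup_{\theta\in B[R]}|\Risk_n(\theta)-\Risk(\theta)|.
\end{equation}
We are interested in bounds on $\Delta_n$ that depend on $\Sigma:=n^{-1}\sum_i\E[X_iX_i^\top]$ but not on $p$.

\citet{nakakita2024} gives such a bound under two hypotheses: the observations are i.i.d., and Lipschitz functions of the whole whitened input matrix have subgaussian tails.
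For fixed $R$ and bounded $\|\Sigma\|$, it shows that $\Delta_n\to0$ almost surely once the effective rank $\er(\Sigma)=\tr(\Sigma)/\|\Sigma\|$ is $o(n)$.
The second hypothesis is a statement about the joint law of the inputs, and many dependent samples satisfy it.
This raises the question of what remains true when the first hypothesis is removed.

We answer this question up to absolute constants.
Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $\Sigma$, and let $\lambda_{p+1}=0$.
We keep the concentration hypothesis, and of the labels we ask only that the vector $\nabla\Risk_n(0)$ have subgaussian fluctuations, which is automatic in the i.i.d.\ case.
We show that with probability at least $1-\delta$,
\begin{equation}\label{eq:intro}
\Delta_n\lesssim R\sqrt{\frac{\tr(\Sigma)+\|\Sigma\|\log\delta^{-1}}{n}}
+R\min_{0\le k\le p}\Biggl\{\sqrt{\lambda_{k+1}}+\sqrt{\frac{\|\Sigma\|}{n}\sum_{j\le k}\min\{1,R^2\lambda_j\}}\Biggr\},
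\end{equation}
where the hidden factor depends only on the two subgaussian constants.
We also show that \eqref{eq:intro} is attained for every $\Sigma$, $R$, $n$, and $\delta\le1/2$.
The first term is the rate for independent observations, so the second term is the exact price of dependence.
It is absorbed by the first if $R^2\|\Sigma\|$ is bounded or if $\Sigma$ is isotropic.
For anisotropic inputs and large $R$, it can be as large as $R\|\Sigma\|^{1/2}(\er(\Sigma)/n)^{1/4}$.

Symmetrization and contraction are unavailable in this setting, and our lower bound shows that their usual conclusion is false.
The proof instead splits the spectrum into three ranges.
In the leading range we use chaining with a metric adapted to the law of the inputs, whose entropy is controlled by Vapnik--Chervonenkis (VC) theory.

\subsection{Motivations}
Our first motivation is that inputs are often dependent.
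They may come from a time series or a random field.
They may also have been preprocessed jointly: after empirical whitening, each input is determined up to sign by the others.
The concentration property covers examples of all these kinds with a single constant, and it needs no ordering of the observations.

The second motivation is to separate the roles of independence and concentration.
For independent samples, the worst-case size of $\Delta_n$ depends on $\Sigma$ only through $\tr(\Sigma)$ and $\|\Sigma\|$, and it is linear in $R$.
Our results show that both features come from independence, while the freedom from $p$ and the uniform law of large numbers do not need it.

\subsection{Literature review}
\subsubsection{High-dimensional logistic regression}
\citet{sur2019} describe the maximum likelihood estimator when $p$ is proportional to $n$.
\citet{kuchelmeister2024}, \citet{hsu2024}, and \citet{chen2026} give finite-sample estimation rates for Gaussian designs.
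For independent observations, the bound $\E[\Delta_n]\lesssim R\sqrt{\tr(\Sigma)/n}$ follows from Rademacher complexities \citep{ledoux1991,bartlett2002}.

The closest studies are \citet{nakakita2024}, whose main theorem we extend, and \citet{nakakita2025}.
The latter proves that the uniform generalization error of a Lipschitz loss concentrates around its mean, under Poincar\'e or log-Sobolev inequalities for the label and the label-weighted input.
Both assume i.i.d.\ observations and bound an expected supremum by symmetrization and contraction.

\subsubsection{Concentration for dependent samples}
Uniform bounds for dependent data usually rest on a specific structure.
Examples are mixing \citep{yu1994}, regeneration \citep{banerjee2026}, and Dobrushin-type conditions (\citealp{dagan2019}; see also arXiv:2612.24970).
\citet{alquier2026} treat chains with infinite memory, and arXiv:2511.00597 applies generic chaining to dependent data.
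\citet{daskalakis2019} study logistic regression with dependent labels.
\citet{nakakita2022} obtain effective-rank bounds for sums of dependent matrices.

Under a concentration property alone, quadratic forms and polynomials have been studied by \citet{meckes2012} and \citet{adamczak2015}.
The uniform inequality of the latter controls the deviation of a supremum from its mean; here the difficulty is the mean itself.
We know of no earlier upper or lower bound of the form \eqref{eq:intro}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_\Fro$ for the Frobenius norm, and $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable.
Lipschitz constants on spaces of matrices refer to $\|\cdot\|_\Fro$.
A function on $\R$ acts on vectors coordinatewise, and $x_\pm=\max\{\pm x,0\}$.
The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.
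We write $x\asymp y$ if $cy\le x\le Cy$.
We exclude the trivial case $\Sigma=0$.

\subsection{Paper outline}
Section \ref{sec:main} states the results, and Section \ref{sec:discussion} compares them with the bounds for independent samples.
Section \ref{sec:proof} derives the theorems from four propositions.
Appendix \ref{app:known} lists the published results that we use, and Appendix \ref{app:proofs} contains the remaining proofs.

\section{Main results}\label{sec:main}
We state the assumption, then the upper and lower bounds, and then the uniform law of large numbers.
The section ends with an outline of the argument.

\subsection{Assumption}
We use the terminology of \citet{adamczak2015}.

\begin{definition}
A random element $Z$ of a Euclidean space has the \emph{concentration property with constant $K>0$} if $f(Z)$ is integrable and
\[
\Pr\bigl(|f(Z)-\E f(Z)|\ge x\bigr)\le2\exp(-x^2/K^2)\qquad(x>0)
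\]
for every $1$-Lipschitz real function $f$.
It has the \emph{convex concentration property} if this is required only of convex $1$-Lipschitz $f$.
\end{definition}

\begin{assumption}\label{ass}
Let $\Sigma=U\Lambda U^\top$ with $U$ orthogonal and $\Lambda=\diag(\lambda_1,\ldots,\lambda_p)$.
The inputs have the form $X_i=U\Lambda^{1/2}Z_i$, and the following conditions hold.
\begin{itemize}
\item[(i)] $n^{-1}\sum_{i=1}^n\E[Z_iZ_i^\top]=I_p$.
\item[(ii)] The $n\times p$ matrix $Z$ with rows $Z_i^\top$ has the concentration property with constant $K$.
\item[(iii)] With $S_i:=2Y_i-1$, the vector $\xi:=\sum_{i=1}^n(S_iZ_i-\E[S_iZ_i])$ satisfies, for some $L>0$,
\[
\E\exp\ip{\xi}{u}\le\exp(nL^2\|u\|^2/2)\qquad(u\in\R^p).
\]
\end{itemize}
\end{assumption}

Once independence is dropped, some condition on the labels is unavoidable.
For instance, if the $X_i$ are i.i.d.\ standard normal and $S_i=\varepsilon\sgn(X_i)$ with a single independent fair sign $\varepsilon$, then $\Delta_n\ge R\sum_i|X_i|/(2n)$ by \eqref{eq:split} below.
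The next lemma verifies (iii) in the two usual situations.

\begin{lemma}\label{lem:labels}
Suppose that (i) and (ii) of Assumption \ref{ass} hold.
\begin{itemize}
\item[(a)] If the pairs $(X_i,Y_i)$ are independent, then (iii) holds with $L=3+4K$.
\item[(b)] If the labels are conditionally independent given $Z$ and $\E[(S_1,\ldots,S_n)\mid Z]=\mu(Z)$ for a $\beta$-Lipschitz map $\mu:\R^{n\times p}\to[-1,1]^n$, then (iii) holds with $L=C(1+K+K\beta)$.
\end{itemize}
\end{lemma}

By (a), Assumption 1 of \citet{nakakita2024} implies Assumption \ref{ass}.
Part (b) includes the logistic model with true parameter $\theta^*$, for which $\beta=\|\Sigma^{1/2}\theta^*\|/2$.
It also allows a label to depend on the inputs of other observations.

\begin{remark}
Condition (ii) holds with $K=\sqrt2\beta$ if $Z$ is a $\beta$-Lipschitz image of a standard Gaussian vector.
For example, let $W_0=0$ and $W_i=f(W_{i-1})+g_i$, where $f:\R^p\to\R^p$ is $\gamma$-Lipschitz with $\gamma<1$ and the $g_i$ are independent standard Gaussian vectors.
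The map $(g_i)\mapsto(W_i)$ is $(1-\gamma)^{-1}$-Lipschitz, and whitening is a contraction because $\E[W_iW_i^\top]\succeq I_p$.
Hence, for any $p\times p$ matrix $B$, the inputs $X_i=BW_i$ satisfy (i) and (ii) with $K=\sqrt2/(1-\gamma)$.
Strongly log-concave joint laws and empirically whitened Gaussian samples with $p<n$ are further examples \citep[see][Chapter 2]{ledoux2001}.
\end{remark}

\subsection{Main theorems}
For $0\le k\le p$, put $d_k:=\sum_{j\le k}\min\{1,R^2\lambda_j\}$, and define
\begin{equation}\label{eq:Gamma}
\Gamma_K:=\min_{0\le k\le p}\Biggl\{R\sqrt{\lambda_{k+1}}+KR\sqrt{\frac{\|\Sigma\|d_k}{n}}\Biggr\}.
\end{equation}
Let $\chi$ be the smallest number of classes in a partition of $\{1,\ldots,n\}$ such that the $Z_i$ within each class are independent.
We always have $\chi\le n$, and $\chi=1$ for independent samples.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption \ref{ass}, for every $R>0$ and $\delta\in(0,1/3]$, with probability at least $1-3\delta$,
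\begin{align}
\Delta_n&\le\frac{LR}{2}\sqrt{\frac{\tr(\Sigma)}{n}}+\frac{(K+\sqrt2L)R}{2}\sqrt{\frac{\|\Sigma\|\log\delta^{-1}}{n}}\notag\\
&\quad+\min\Biggl\{C\Biggl(KR\sqrt{\frac{\tr(\Sigma)}{n}}+\Gamma_K\Biggr),\ 2R\sqrt{\frac{\chi\tr(\Sigma)}{n}}\Biggr\}.\label{eq:upper}
\end{align}
\end{theorem}

The first entry of the minimum is the new estimate, and it gives \eqref{eq:intro}.
The second entry is the classical Rademacher bound, applied to each class in the manner of \citet{janson2004}.
The next theorem shows that no term of \eqref{eq:intro} can be improved.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $K_0,L_0,c>0$ with the following property.
For all $n$, $p$, $R>0$, $\delta\in(0,1/2]$, and every positive semi-definite $p\times p$ matrix $\Sigma$, there is an exchangeable sample that satisfies Assumption \ref{ass} with this $\Sigma$, $K=K_0$, and $L=L_0$, and for which
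\[
\Pr\Biggl(\Delta_n\ge c\Biggl(R\sqrt{\frac{\tr(\Sigma)+\|\Sigma\|\log\delta^{-1}}{n}}+\Gamma_1\Biggr)\Biggr)\ge\delta.
\]
In this sample, $Z$ is a $C$-Lipschitz image of a standard Gaussian vector, and the labels are i.i.d.\ fair coins independent of $Z$.
\end{theorem}

Thus the lower bound persists for identically distributed observations from a well-specified model whose inputs jointly satisfy a log-Sobolev inequality.

\begin{remark}
The joint dependence on $K$ and $L$ is also optimal.
If $m$ divides $n$, apply Theorem \ref{thm:lower} with sample size $n/m$ and repeat each observation $m$ times.
The new sample has $K=\sqrt mK_0$ and $L=\sqrt mL_0$, and $\Delta_n$ is unchanged.
So \eqref{eq:upper} is again attained up to an absolute constant.
\end{remark}

The term $\Gamma_K$ can be estimated through the effective rank:
\begin{equation}\label{eq:Gammab}
\Gamma_K\le2\min\bigl\{b_K,\sqrt{b_K}\bigr\},\qquad b_K:=KR^2\|\Sigma\|\sqrt{\frac{\er(\Sigma)}{n}}.
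\end{equation}
Indeed, $k=p$ in \eqref{eq:Gamma} gives $\Gamma_K\le b_K$.
If instead $k$ is the number of indices with $R^2\lambda_j>b_K$, then $d_k\le k\le R^2\tr(\Sigma)/b_K$, which gives $\Gamma_K\le2\sqrt{b_K}$.
This coarser form of the bound holds under a weaker hypothesis.

\begin{theorem}[Convex concentration]\label{thm:convex}
Suppose that Assumption \ref{ass} holds with only the convex concentration property in (ii).
For every $R>0$ and $\delta\in(0,1/2]$, with probability at least $1-2\delta$,
\[
\Delta_n\le C(K+L)R\sqrt{\frac{\tr(\Sigma)+\|\Sigma\|\log\delta^{-1}}{n}}+C\min\bigl\{b_K,\sqrt{b_K}\bigr\}.
\]
\end{theorem}

Theorem \ref{thm:convex} covers discrete designs, such as matrices whose bounded entries are independent or form a sufficiently fast uniformly mixing sequence \citep{samson2000}.

\subsection{Uniform law of large numbers}
We now let the dimension, the matrix $\Sigma_n$, and the radius $R_n$ vary with $n$, and we write $\Gamma^{(n)}$ for the corresponding value of $\Gamma_1$.

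\begin{corollary}\label{cor:ulln}
Fix $K\ge K_0$, $L\ge L_0$, and sequences $(\Sigma_n)$ and $(R_n)$.
Then $\Delta_n\to0$ in probability for every sequence of samples satisfying Assumption \ref{ass} with these parameters if and only if
\begin{equation}\label{eq:ulln}
R_n^2\tr(\Sigma_n)/n\to0\quad\text{and}\quad\Gamma^{(n)}\to0.
\end{equation}
If in addition $R_n^2\|\Sigma_n\|\log n/n\to0$, the convergence is almost sure.
In particular, $\Delta_n\to0$ almost surely if $R_n$ and $\|\Sigma_n\|$ are bounded and $\er(\Sigma_n)/n\to0$.
\end{corollary}

\begin{proof}
Since $\Gamma_K\le\max\{1,K\}\Gamma_1$, sufficiency follows from Theorem \ref{thm:upper} with $\delta$ fixed.
Almost sure convergence follows with $\delta=n^{-2}$ from the Borel--Cantelli lemma.
Necessity is Theorem \ref{thm:lower} with $\delta=1/2$.
The last assertion follows from \eqref{eq:Gammab}.
\end{proof}

\subsection{Idea of the proof}
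The logistic loss is the sum of a linear term, which carries the label, and an even term, which does not.
Condition (iii) controls the former.
For the latter, we divide the eigendirections according to the size of $R^2\lambda_j$.

The directions beyond the index $k$ in \eqref{eq:Gamma} are discarded by an operator norm estimate.
In the remaining directions with $R^2\lambda_j\le1$, we use the smoothness of the loss.
It gives subgaussian increments in the Euclidean metric, with a constant that is $1+R\|\Sigma\|^{1/2}$ times larger than for independent samples.

In the directions with $R^2\lambda_j>1$, Euclidean nets would lose a logarithmic factor.
Here we regard two parameters as close if, in addition, their linear scores are close in $L^1$ after the transformation $\arctan$.
The entropy of this metric does not depend on $R$.
Because $\arctan'$ decays only polynomially, closeness in this metric is stable when the input matrix is perturbed, and this lets us apply the concentration property.
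Chaining then leaves a subexponential remainder, which we remove by rescaling the loss.

For the lower bound, we add a small random linear combination of the other columns to the first column of $Z$.
This changes the concentration constant only by a bounded factor.
However, it correlates the first coordinate with a random direction in the same way in all $n$ observations, and the supremum over $\theta$ finds that direction.

\section{Discussions}\label{sec:discussion}
We first compare Theorem \ref{thm:upper} with Theorem 1 of \citet{nakakita2024}.
Under the assumption of that theorem, we may take $\chi=1$ and $L=3+4K$, so with probability at least $1-3\delta$,
\begin{equation}\label{eq:iid}
\Delta_n\le(3.5+2K)R\sqrt{\frac{\tr(\Sigma)}{n}}+(2.2+3.4K)R\sqrt{\frac{\|\Sigma\|\log\delta^{-1}}{n}}.
\end{equation}
The earlier bound holds with probability at least $1-6\delta$, and the first two of its four terms add up to at least
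\[
(1+\sqrt3K)R\sqrt{\frac{13.5\tr(\Sigma)+27\|\Sigma\|\log\delta^{-1}}{n}}+2R\sqrt{\frac{\tr(\Sigma)}{n}}.
\]
By $\sqrt{x+y}\ge\sqrt{x/2}+\sqrt{y/2}$, this exceeds the right-hand side of \eqref{eq:iid}.
Hence Theorem \ref{thm:upper} implies the earlier theorem together with its constants.
We do not claim the order of \eqref{eq:iid} as new, since it follows from standard tools.

We next evaluate the price of dependence in three cases, with $K$ and $L$ of constant order.

\emph{Bounded radius or isotropic inputs.}
The choice $k=p$ gives
\[
\Gamma_1\le R\sqrt{\frac{\tr(\Sigma)}{n}}\,\min\Biggl\{R\|\Sigma\|^{1/2},\sqrt{\frac{p}{\er(\Sigma)}}\Biggr\}.
\]
If $R^2\|\Sigma\|$ or $p/\er(\Sigma)$ is bounded, dependence therefore costs only a constant factor.

\emph{Two-level spectra.}
Let $2\le r\le n$, $m=\lceil\sqrt{nr}\rceil$, $p=m+1$, and $\lambda_2=\cdots=\lambda_p=\lambda_1(r-1)/m$.
Then $\er(\Sigma)=r$ and $R^2\lambda_2\asymp R^2\lambda_1m/n\asymp b_1$.
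The expression in \eqref{eq:Gamma} is at least $c\sqrt{b_1}$ for $k<p$, and at least $c\sqrt{b_1\min\{1,b_1\}}$ for $k=p$.
Thus $\Gamma_1\asymp\min\{b_1,\sqrt{b_1}\}$, and in this range Theorem \ref{thm:convex} is optimal among bounds that use only $\|\Sigma\|$ and $\er(\Sigma)$.
With $\lambda_1=1$, $r=2$, and $R\ge1$, the worst-case size of $\Delta_n$ at constant confidence is
\[
Rn^{-1/2}\ \text{ under independence,}\qquad
\min\{R^2n^{-1/2},\,Rn^{-1/4}\}\ \text{ under Assumption \ref{ass}.}
\]
The admissible radii for the uniform law in probability shrink accordingly from $o(n^{1/2})$ to $o(n^{1/4})$.

\emph{Polynomial spectra.}
Let $\lambda_j=j^{-2s}$ with $s>1/2$, $p\ge n$, and $R\ge1$.
Up to constants depending on $s$, we have $d_k\asymp\min\{k,R^{1/s}\}$, and therefore
\[
\Gamma_1\asymp R\min\bigl\{R^{1/(2s)}n^{-1/2},\ n^{-s/(2s+1)}\bigr\}.
\]
For large $R$, a nonparametric rate appears although the effective rank is bounded.

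We have not computed the constant $C$ in \eqref{eq:upper}, and we do not claim optimality as a function of $\chi$.
We also do not know whether the bound with $\Gamma_K$ holds under convex concentration alone.

\section{Proofs of the main theorems}\label{sec:proof}
Put $\phi(x):=\log\cosh(x/2)$ and $\psi(x):=\phi'(x)=\tanh(x/2)/2$.
The function $\phi$ is even and convex, $|\psi|\le1/2$, and $0\le\psi'\le1/4$.
For $t\in\R^p$ and a matrix $z\in\R^{n\times p}$ with rows $z_i^\top$, let
\[
F_t(z):=\frac1n\sum_{i=1}^n\phi(\ip{z_i}{t}),\qquad G_t:=F_t(Z)-\E F_t(Z),\qquad\kappa:=\frac{K}{\sqrt n}.
\]
The function $F_t$ is convex and $\|t\|/(2\sqrt n)$-Lipschitz.
For a vector $a$ with $a_1\ge\cdots\ge a_p\ge0$, let $T(a):=\diag(a)B[1]$ and $M(a):=\sup_{t\in T(a)}|G_t|$.
Unless stated otherwise, $a_j=R\sqrt{\lambda_j}$, so that $a_1=R\|\Sigma\|^{1/2}$ and $\|a\|=R\sqrt{\tr(\Sigma)}$.

The loss of the $i$-th observation at the score $x$ is $\log(1+e^{-S_ix})=\log2+\phi(x)-S_ix/2$.
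This splitting is well known \citep{patrini2016}, and \citet{nakakita2024} uses the related fact that the Laplacian of $\Risk_n$ is free of the labels.
With $t=\Lambda^{1/2}U^\top\theta$, it gives $\Risk_n(\theta)-\Risk(\theta)=G_t-\ip{\xi}{t}/(2n)$.
The first term is even in $t$ and the second is odd, so
\begin{equation}\label{eq:split}
\max\{M(a),J\}\le\Delta_n\le M(a)+J,\qquad J:=\frac{\|\diag(a)\xi\|}{2n}.
\end{equation}
By (iii) and Lemma \ref{lem:hkz}, with probability at least $1-\delta$,
\begin{equation}\label{eq:J}
J\le\frac{L}{2\sqrt n}\Bigl(\|a\|+a_1\sqrt{2\log\delta^{-1}}\Bigr).
\end{equation}
Finally, $|x|/2-\log2\le\phi(x)\le|x|/2$ implies $|\phi(x)-\tau\phi(x/\tau)|\le\tau$ for $\tau\ge1$.
Hence
\begin{equation}\label{eq:rescale}
M(a)\le2\tau+\tau M(a/\tau)\qquad(\tau\ge1).
\end{equation}

\subsection{Preliminary results}
Condition (i) of Assumption \ref{ass} is in force in Propositions \ref{prop:euclid}--\ref{prop:op}.

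\subsubsection{Increments in the Euclidean metric}
\begin{proposition}\label{prop:euclid}
If $Z$ has the convex concentration property with constant $K$, then for all $t,t'\in B[\rho]$ and $q\ge1$,
\[
\|G_t-G_{t'}\|_{L^q}\le C\kappa(1+\rho)\sqrt q\,\|t-t'\|.
\]
\end{proposition}

\subsubsection{Increments in a metric adapted to the inputs}
For $v,v'\in\R^p$ and $\rho\ge1$, define the pseudometrics
\[
\omega(v,v'):=\frac1n\sum_{i=1}^n\E\bigl|\arctan\ip{Z_i}{v}-\arctan\ip{Z_i}{v'}\bigr|,\qquad
\met(v,v'):=\omega(v,v')^{1/4}+\frac{\|v-v'\|}{\rho}.
\]

\begin{proposition}\label{prop:adapted}
If $Z$ has the concentration property with constant $K$, then for all $\rho\ge1$, $v,v'\in B[\rho]$, $u\in B[1]$, and $q\ge1$,
\[
\|G_{v+u}-G_{v'+u}\|_{L^q}\le C\bigl(\kappa\rho\sqrt q+\kappa^2\rho^2q\bigr)\met(v,v').
\]
\end{proposition}

\subsubsection{Operator norm}
\begin{proposition}\label{prop:op}
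If $Z$ has the convex concentration property with constant $K$, then for every $p\times p$ matrix $B$,
\[
\E\|ZB\|\le C\bigl(\sqrt n\|B\|+K\|B\|_\Fro\bigr).
\]
\end{proposition}

\subsubsection{A dependent design with a large supremum}
\begin{proposition}\label{prop:design}
Let $2\le k\le\min\{n,p\}$ and $a_k>0$.
There is a random $n\times p$ matrix $Z$ with exchangeable rows and $\E[Z_iZ_i^\top]=I_p$, which is a $C$-Lipschitz image of a standard Gaussian vector and satisfies
\[
\E M(a)\ge c\min\Biggl\{a_k,\ a_1\sqrt{\frac{d_k-d_1}{n}}\Biggr\}.
\]
\end{proposition}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
In Steps 1 and 2, $a$ is an arbitrary nonincreasing nonnegative vector.
We write $\rho=a_1$ and
\[
\eta(a):=\kappa\rho\Bigl(\sum_{j=1}^p\min\{1,a_j^2\}\Bigr)^{1/2}.
\]

(Step 1) We show that
\begin{equation}\label{eq:step1}
\E M(a)\le C\bigl(\kappa\|a\|+\eta(a)+\eta(a)^2\bigr).
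\end{equation}
Note that $G_0=0$ and $\|G_t\|_{L^1}\le C\kappa\|t\|$.
If $\rho\le1$, then Proposition \ref{prop:euclid}, Lemma \ref{lem:chain}, and \eqref{eq:gamma} give $\E M(a)\le C\kappa\|a\|$.

Suppose that $\rho>1$, and let $h\ge1$ be the number of indices with $a_j>1$.
Let $V$ and $W$ be the orthogonal projections of $T(a)$ onto the first $h$ and the last $p-h$ coordinates.
Then $T(a)\subset V+W$, $V\subset B[\rho]$, and $W\subset B[1]$.
By Propositions \ref{prop:euclid} and \ref{prop:adapted}, for $(v,u),(v',u')\in V\times W$,
\begin{equation}\label{eq:mixed}
\|G_{v+u}-G_{v'+u'}\|_{L^q}\le C\kappa\rho\sqrt q\bigl(\met(v,v')+\|u-u'\|\bigr)+C\kappa^2\rho^2q\,\met(v,v').
\end{equation}

Let $\epsilon\in(0,1]$.
Lemma \ref{lem:vc}, applied to the average of the laws of the $Z_i$, partitions $V$ into at most $(C/\epsilon)^{Ch}$ sets of $\omega$-diameter at most $(\epsilon/2)^4$.
The volumetric bound partitions $V$ into at most $(C/\epsilon)^h$ sets of Euclidean diameter at most $\rho\epsilon/2$.
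The common refinement shows that $N(V,\met,\epsilon)\le(C/\epsilon)^{Ch}$.
The $\met$-diameter of $V$ is at most $4$, so \eqref{eq:gamma} gives
\[
\gamma_2(V,\met)\le C\sqrt h,\qquad\gamma_1(V,\met)\le Ch,\qquad
\gamma_2(W,\|\cdot\|)\le C\Bigl(\sum_{j>h}a_j^2\Bigr)^{1/2}.
\]
We apply Lemma \ref{lem:chain} on $V\times W$, using \eqref{eq:mixed} and \eqref{eq:product}, and obtain
\[
\E M(a)\le C\kappa\rho\Bigl(h+\sum_{j>h}a_j^2\Bigr)^{1/2}+C\kappa^2\rho^2h\le C\bigl(\eta(a)+\eta(a)^2\bigr).
\]
This proves \eqref{eq:step1}.

(Step 2) We remove the quadratic term and show that
\begin{equation}\label{eq:step2}
\E M(a)\le C\bigl(\kappa\|a\|+\eta(a)\bigr).
\end{equation}
If $\eta(a)\le1$, this follows from \eqref{eq:step1}.
Otherwise, take $\tau=\eta(a)$, so that $\eta(a/\tau)\le\eta(a)/\tau=1$.
Then \eqref{eq:rescale} and \eqref{eq:step1}, applied to $a/\tau$, give $\E M(a)\le2\tau+C\tau(\kappa\|a\|/\tau+2)$, as required.

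(Step 3) Now let $a_j=R\sqrt{\lambda_j}$ and fix $0\le k\le p$.
Put $a'=(a_1,\ldots,a_k,0,\ldots,0)$ and $B=\diag(a-a')$.
If $t\in T(a)$ and $t'$ is its projection onto the first $k$ coordinates, then $t'\in T(a')$ and
\[
|F_t(Z)-F_{t'}(Z)|\le\frac{\|Z(t-t')\|}{2\sqrt n}\le\frac{\|ZB\|}{2\sqrt n}.
\]
By \eqref{eq:step2} and Proposition \ref{prop:op},
\[
\E M(a)\le\E M(a')+\frac{\E\|ZB\|}{\sqrt n}\le C\bigl(\kappa\|a\|+\kappa a_1\sqrt{d_k}+a_{k+1}\bigr).
\]
Minimizing over $k$ yields
\begin{equation}\label{eq:mean1}
\E M(a)\le C(\kappa\|a\|+\Gamma_K).
\end{equation}

(Step 4) Let $I_1,\ldots,I_\chi$ be the classes in the definition of $\chi$, and let $\varepsilon_i$ be independent fair signs.
Within each class we use symmetrization and the contraction principle \citep[Lemma 6.3 and Theorem 4.12]{ledoux1991}, each of which costs a factor of $2$.
Since $\phi$ is $1/2$-Lipschitz and $\phi(0)=0$,
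\begin{align}
\E M(a)&\le\frac2n\sum_{l=1}^\chi\E\Bigl\|\sum_{i\in I_l}\varepsilon_i\diag(a)Z_i\Bigr\|\notag\\
&\le\frac2n\sum_{l=1}^\chi\Bigl(\sum_{i\in I_l}\E\|\diag(a)Z_i\|^2\Bigr)^{1/2}\le2\|a\|\sqrt{\frac\chi n}.\label{eq:mean2}
\end{align}

(Step 5) The variable $M(a)$ is an $a_1/(2\sqrt n)$-Lipschitz function of $Z$.
Hence, with probability at least $1-2\delta$,
\begin{equation}\label{eq:Mconc}
|M(a)-\E M(a)|\le\frac{\kappa a_1}{2}\sqrt{\log\delta^{-1}}.
\end{equation}
Combining \eqref{eq:split}, \eqref{eq:J}, and \eqref{eq:mean1}--\eqref{eq:Mconc} gives \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
We take $Z$ to be either a standard Gaussian matrix or a matrix from Proposition \ref{prop:design}.
We set $X_i=U\Lambda^{1/2}Z_i$ and draw the labels as independent fair coins.
Gaussian concentration and Lemma \ref{lem:labels}(b) with $\mu=0$ show that Assumption \ref{ass} holds with absolute constants $K_0$ and $L_0$.
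Put
\[
Q:=\sqrt{\frac{\|a\|^2+a_1^2\log\delta^{-1}}{n}},
\]
and let $C_1\ge4$ be an absolute constant chosen below.

(Case 1) Suppose that $\Gamma_1\le C_1Q$, and take $Z$ standard Gaussian.
Then $2\sqrt nJ$ has the law of $\|\diag(a)g\|$ for a standard Gaussian vector $g$.
The median of this norm is at least $c\|a\|$, because the median and the $L^2$ norm of the norm of a centred Gaussian vector are comparable \citep[Section 3.1]{ledoux1991}.
Also $\|\diag(a)g\|\ge a_1|g_1|$, and $\Pr(|g_1|\ge c\sqrt{\log\delta^{-1}})\ge\delta$ for $\delta\le1/2$.
Using the larger of the two thresholds, we get $\Pr(J\ge cQ)\ge\delta$.
The claim follows from \eqref{eq:split}.

(Case 2) Suppose that $\Gamma_1>C_1Q$, so that $\|a\|/\sqrt n\le\Gamma_1/C_1$.
Let $k$ be the number of indices with $a_j>\Gamma_1/2$.
Then $k\le4\|a\|^2/\Gamma_1^2\le n$.
Since $a_{k+1}\le\Gamma_1/2$, the definition \eqref{eq:Gamma} forces $a_1\sqrt{d_k/n}\ge\Gamma_1/2$.
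On the other hand, $a_1\sqrt{d_1/n}\le\|a\|/\sqrt n\le\Gamma_1/4$.
Therefore $k\ge2$ and $a_1\sqrt{(d_k-d_1)/n}\ge\Gamma_1/4$.

Proposition \ref{prop:design} now provides $Z$ with $\E M(a)\ge c_1\Gamma_1$, where $c_1$ does not depend on $C_1$.
By \eqref{eq:Mconc} with $1/4$ in place of $\delta$, with probability at least $1/2$,
\[
M(a)\ge c_1\Gamma_1-K_0a_1/\sqrt n\ge(c_1-K_0/C_1)\Gamma_1.
\]
We choose $C_1=\max\{4,2K_0/c_1\}$.
Since $\Gamma_1\ge(Q+\Gamma_1)/2$ and $\delta\le1/2$, the claim again follows from \eqref{eq:split}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}
\begin{proof}
Since $F_t$ is convex, $\|G_t\|_{L^q}\le C\kappa\|t\|\sqrt q$.
Proposition \ref{prop:euclid}, Lemma \ref{lem:chain}, and \eqref{eq:gamma} give, for every $a$ and $q\ge1$,
\begin{equation}\label{eq:convexmom}
\|M(a)\|_{L^q}\le C\bigl(\kappa\|a\|+\kappa a_1\|a\|+\kappa a_1\sqrt q\bigr).
\end{equation}
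For $a_j=R\sqrt{\lambda_j}$, the middle term equals $b_K$.
If $b_K>1$, we apply \eqref{eq:convexmom} to $a/\tau$ with $\tau=\sqrt{b_K}$ and use \eqref{eq:rescale}.
In either case,
\[
\|M(a)\|_{L^q}\le C\Bigl(\kappa\|a\|+\min\bigl\{b_K,\sqrt{b_K}\bigr\}+\kappa a_1\sqrt q\Bigr).
\]
With $q=\max\{1,\log\delta^{-1}\}$, Markov's inequality gives $M(a)\le e\|M(a)\|_{L^q}$ with probability at least $1-\delta$.
We conclude by \eqref{eq:split} and \eqref{eq:J}.
\end{proof}

\appendix
\section{On chaining and entropy}\label{app:known}
For a pseudometric space $(T,\met)$, let $N(T,\met,\epsilon)$ be the covering number.
For $\alpha\in\{1,2\}$, let
\[
\gamma_\alpha(T,\met):=\inf\sup_{t\in T}\sum_{j\ge0}2^{j/\alpha}\met(t,T_j),
\]
where the infimum runs over subsets $T_j\subset T$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$.
We use the entropy integral and the estimate for ellipsoids \citep[Chapter 2]{talagrand2014}:
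\begin{equation}\label{eq:gamma}
\gamma_\alpha(T,\met)\le C\int_0^\infty\bigl(\log N(T,\met,\epsilon)\bigr)^{1/\alpha}\diff\epsilon,\qquad
\gamma_2(T(a),\|\cdot\|)\le C\|a\|.
\end{equation}
Taking the sets $T_{j-1}\times T'_{j-1}$ at level $j\ge1$ shows that
\begin{equation}\label{eq:product}
\gamma_\alpha(T\times T',\met+\met')\le C\bigl(\gamma_\alpha(T,\met)+\gamma_\alpha(T',\met')\bigr).
\end{equation}

\begin{lemma}[{\citealp[Theorem 3.5]{dirksen2015}}]\label{lem:chain}
Let $(H_t)_{t\in T}$ be a process with continuous paths on a compact subset of a Euclidean space, and let $H_{t_0}=0$ for some $t_0\in T$.
Suppose that for two pseudometrics $\met_1,\met_2$ and all $q\ge1$,
\[
\|H_t-H_{t'}\|_{L^q}\le\sqrt q\,\met_2(t,t')+q\,\met_1(t,t').
\]
Then for all $q\ge1$,
\[
\Bigl\|\sup_{t\in T}|H_t|\Bigr\|_{L^q}\le C\bigl(\gamma_2(T,\met_2)+\gamma_1(T,\met_1)\bigr)+2\sup_{t\in T}\|H_t\|_{L^q}.
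\]
\end{lemma}

The cited theorem is stated for finite $T$ and in terms of tails.
The form above follows by Markov's inequality and monotone convergence.

The next lemma is the uniform entropy bound for VC-subgraph classes.
It applies because an $h$-dimensional vector space of functions has VC index at most $h+2$, and a strictly increasing transformation does not increase the index.

\begin{lemma}[{\citealp{haussler1995}; \citealp[Theorem 2.6.7 and Lemma 2.6.15]{vdvw1996}}]\label{lem:vc}
Let $\mathcal F$ be a vector space of measurable functions of dimension at most $h$, where $h\ge1$, and let $P$ be a probability measure.
For $\epsilon\in(0,1]$, the class $\{\arctan\circ f:f\in\mathcal F\}$ can be partitioned into at most $(C/\epsilon)^{Ch}$ sets of $L^1(P)$-diameter at most $\epsilon$.
\end{lemma}

\begin{lemma}[{consequence of \citealp[Theorem 2.1]{hsu2012}}]\label{lem:hkz}
If $\E\exp\ip{\xi}{u}\le\exp(s^2\|u\|^2/2)$ for all $u$, then for every matrix $A$ and $x>0$,
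\[
\Pr\bigl(\|A\xi\|>s(\|A\|_\Fro+\|A\|\sqrt{2x})\bigr)\le e^{-x}.
\]
\end{lemma}

\section{Proofs of the technical results}\label{app:proofs}
Integrating the tail shows that $\|f(Z)-\E f(Z)\|_{L^q}\le CK\sqrt q$ for every $1$-Lipschitz function to which the assumed concentration property applies.
For a unit vector $u$, the function $z\mapsto\|zu\|$ is convex and $1$-Lipschitz, and $\E\|Zu\|^2=n$.
Thus, under convex concentration,
\begin{equation}\label{eq:Zu}
\bigl\|\,\|Zu\|\,\bigr\|_{L^q}\le(\sqrt n+CK\sqrt q)\|u\|\qquad(u\in\R^p).
\end{equation}

\subsection{Proof of Proposition \ref{prop:euclid}}
We write a nonconvex function as a combination of squares of convex Lipschitz functions.
Similar reductions to convex functions are used for polynomials by \citet{meckes2012} and \citet{adamczak2015}.

\begin{proof}
We have
\[
F_t(z)-F_{t'}(z)=\frac1n\int_0^1\bigl\langle\psi\bigl(z(t'+s(t-t'))\bigr),\,z(t-t')\bigr\rangle\diff s.
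\]
By Minkowski's inequality, it suffices to show that for $\|v\|\le\rho$ and $\|u\|=1$, the variable $D:=\ip{\psi(Zv)}{Zu}$ satisfies
\begin{equation}\label{eq:D}
\|D-\E D\|_{L^q}\le CK(1+\rho)\sqrt{nq}.
\end{equation}
If $K^2q\ge n$, this follows from $|D|\le\sqrt n\|Zu\|/2$ and \eqref{eq:Zu}.
We may therefore assume that $K^2q\le n$.

Let $\mathcal H$ be the class of nonnegative convex $1$-Lipschitz functions on $\R$ that vanish at $0$.
For $h_1,h_2\in\mathcal H$ and $u_1,u_2\in B[1]$, put $f(z):=\|h_1(zu_1)+h_2(zu_2)\|$.
This function is convex, because the Euclidean norm is convex and coordinatewise nondecreasing on the positive orthant.
It is $2$-Lipschitz, and $\bar f:=\E f(Z)\le2\sqrt n$.
From $f^2-\bar f^2=2\bar f(f-\bar f)+(f-\bar f)^2$ we obtain
\[
\|f(Z)^2-\E f(Z)^2\|_{L^q}\le2\|f(Z)^2-\bar f^2\|_{L^q}\le C(K\sqrt{nq}+K^2q)\le CK\sqrt{nq}.
\]
Since $0\in\mathcal H$, polarization gives the same bound for the centred version of $\ip{h_1(Zu_1)}{h_2(Zu_2)}$.

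On $[0,\infty)$, the function $g(y):=y/4-\psi(y)$ is convex, nondecreasing, and $1/4$-Lipschitz, with $g(0)=0$.
Hence
\[
\psi(x)=\bigl(x_+/4+g(x_-)\bigr)-\bigl(x_-/4+g(x_+)\bigr)
\]
is a difference of two members of $\mathcal H$.
The same is then true of $\psi_\rho(x):=\psi(\rho x)/\rho$, and it is true of $x=x_+-x_-$.
Thus $D=\rho\ip{\psi_\rho(Zv/\rho)}{Zu}$ is $\rho$ times a signed sum of four inner products of the form just treated.
This proves \eqref{eq:D}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:adapted}}
We need a variant of the standard argument for functions that are Lipschitz only near a typical set; compare \citet[Lemma 3.3]{adamczak2015}.

\begin{lemma}\label{lem:local}
Let $Z$ have the concentration property with constant $K$, and let $\mathcal E$ be a Borel set with $\Pr(Z\in\mathcal E)\ge3/4$.
Let $D$ be a Borel function such that, for some $\alpha_1,\alpha_2\ge0$,
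\[
|D(z')-D(z)|\le\alpha_1\|z'-z\|_\Fro+\alpha_2\|z'-z\|_\Fro^2\qquad(z\in\mathcal E,\ z'\in\R^{n\times p}).
\]
Then $\|D(Z)-\E D(Z)\|_{L^q}\le C(\alpha_1K\sqrt q+\alpha_2K^2q)$ for all $q\ge1$.
\end{lemma}

\begin{proof}
Let $m$ be a median of $D(Z)$, and let $r$ be the distance from $Z$ to $\mathcal E\cap\{D\le m\}$.
Then $r$ is a $1$-Lipschitz function of $Z$ that vanishes with probability at least $1/4$.
Hence $1/4\le2\exp(-(\E r)^2/K^2)$, so $\E r\le CK$ and $\|r\|_{L^q}\le CK\sqrt q$ for all $q\ge1$.
By hypothesis, $(D(Z)-m)_+\le\alpha_1r+\alpha_2r^2$.
The same argument applies to $-D$.
Finally, $\|D(Z)-\E D(Z)\|_{L^q}\le2\|D(Z)-m\|_{L^q}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:adapted}]
(Step 1) We first prove a deterministic inequality.
For real $y$ and $w$, we have $\psi'(y)\le e^{-|y|}\le2/(1+y^2)$ and $1+y^2\le2(1+w^2)(1+(y+w)^2)$.
Therefore $\psi'(y+w)\le4(1+w^2)/(1+y^2)$.
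Integrating in $y$ gives
\[
|\psi(x+w)-\psi(x'+w)|\le\min\bigl\{1,\ 4(1+w^2)|\arctan x-\arctan x'|\bigr\}.
\]
Since $\min\{1,s\}^2\le\sqrt s$, the square of the left-hand side is at most $2(1+w^2)^{1/2}|\arctan x-\arctan x'|^{1/2}$.
For vectors $x,x',w\in\R^n$, the Cauchy--Schwarz inequality and $(1+s^2)^{1/4}\le1+s$ then yield
\begin{equation}\label{eq:shift}
\|\psi(x+w)-\psi(x'+w)\|\le\sqrt2\bigl(\sqrt n+\|w\|\bigr)\Bigl(\frac1n\sum_{i=1}^n|\arctan x_i-\arctan x_i'|\Bigr)^{1/4}.
\end{equation}

(Step 2) Write $\omega=\omega(v,v')$, and let $\mathcal E$ be the set of matrices $z$ such that
\[
\frac1n\sum_{i=1}^n\bigl|\arctan\ip{z_i}{v}-\arctan\ip{z_i}{v'}\bigr|\le8\omega\quad\text{and}\quad\|zu\|^2\le8n.
\]
By Markov's inequality, $\Pr(Z\in\mathcal E)\ge3/4$.
Put $t=v+u$ and $t'=v'+u$, so that $\|t\|\le2\rho$.
Take $z\in\mathcal E$ and any $z'$, and set $r=\|z'-z\|_\Fro$ and $w=zu+(z'-z)t$.
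Then
\[
z't=zv+w,\qquad z't'=zv'+w+(z'-z)(v'-v),\qquad\|w\|\le\sqrt{8n}+2\rho r.
\]
By \eqref{eq:shift} and $\psi'\le1/4$,
\[
\|\psi(z't)-\psi(z't')\|\le C(\sqrt n+\rho r)\omega^{1/4}+\tfrac14r\|v-v'\|\le C(\sqrt n+\rho r)\met(v,v').
\]

(Step 3) The gradient of $D:=F_t-F_{t'}$ satisfies
\[
n\nabla D(z')=\bigl(\psi(z't)-\psi(z't')\bigr)t^\top+\psi(z't')(v-v')^\top.
\]
The last term has Frobenius norm at most $\sqrt n\|v-v'\|/2\le\rho\sqrt n\,\met(v,v')$.
Consequently,
\[
\|\nabla D(z')\|_\Fro\le C\Bigl(\frac{\rho}{\sqrt n}+\frac{\rho^2}{n}\|z'-z\|_\Fro\Bigr)\met(v,v')
\]
for all $z\in\mathcal E$ and all $z'$.
Integrating along the segment from $z$ to $z'$, we see that Lemma \ref{lem:local} applies with $\alpha_1=C\rho\,\met(v,v')/\sqrt n$ and $\alpha_2=C\rho^2\met(v,v')/n$.
This gives the assertion.
\end{proof}

\subsection{Proof of Proposition \ref{prop:op}}
\begin{proof}
Let $B\ne0$ and $q:=\|B\|_\Fro^2/\|B\|^2\ge1$.
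Let $g$ be a standard Gaussian vector independent of $Z$.
For a fixed matrix $A$ with top right singular vector $v$, we have $\|Ag\|\ge\|A\||\ip{g}{v}|$, so $(\E\|Ag\|^q)^{1/q}\ge c\sqrt q\|A\|$.
Gaussian concentration gives $(\E\|Bg\|^q)^{1/q}\le\|B\|_\Fro+C\sqrt q\|B\|\le C\sqrt q\|B\|$.
We apply the first estimate conditionally on $Z$, and \eqref{eq:Zu} conditionally on $g$:
\[
c\sqrt q\,\E\|ZB\|\le\bigl(\E\|ZBg\|^q\bigr)^{1/q}\le C(\sqrt n+K\sqrt q)\sqrt q\|B\|.
\]
It remains to divide by $\sqrt q$ and use $\sqrt q\|B\|=\|B\|_\Fro$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:design}}
\begin{proof}
Put $m=k-1$, and index the coordinates of $\R^m$ by $2,\ldots,k$.
Let $A\in\R^{n\times m}$, $A'\in\R^{n\times(p-k)}$, $g\in\R^n$, and $g'\in\R^m$ be independent, with i.i.d.\ standard Gaussian entries.

(Step 1) We construct the columns $2,\ldots,k$.
Let $\Pi$ be the Frobenius projection onto the convex set of $n\times m$ matrices of spectral norm at most $4\sqrt n$.
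The map $\Pi$ is $1$-Lipschitz and commutes with left and right multiplication by orthogonal matrices.
Hence the law of $\Pi(A)$ is invariant under these multiplications.

Since $\E\|A\|\le\sqrt n+\sqrt m\le2\sqrt n$ \citep[Theorem 7.3.1]{vershynin2018}, Gaussian concentration gives $\Pr(\Pi(A)\ne A)\le e^{-2n}\le e^{-4}$.
As $\Pr(|A_{11}|\ge1)>0.31$, it follows that $\Pr(|\Pi(A)_{11}|\ge1)\ge1/4$.
Together with $\|\Pi(A)\|_\Fro\le\|A\|_\Fro$, this shows that $s:=\|\Pi(A)_{11}\|_{L^2}\in[1/2,1]$.

Define $H:=\Pi(A)/s$.
Then $H$ is a $2$-Lipschitz function of $A$, and $\|H\|\le8\sqrt n$.
Its rows $H_i$ are exchangeable and rotation invariant, with $\E[H_iH_i^\top]=I_m$ and $\Pr(|H_{11}|\ge1)\ge1/4$.

(Step 2) We construct the first column.
Let $v_j$ be $g'_j$ clipped to $[-1/2,1/2]$, and let $\zeta_i:=\beta\sgn(g_i)(|g_i|-1)_+$.
Here $\beta>0$ is chosen so that
\[
\E\zeta_i^2=1-\E\|v\|^2/n\in[3/4,1].
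\]
Thus $\beta\le C$ and $\Pr(\zeta_i=0)\ge1/2$.
Define the block matrix
\[
Z:=\bigl[\ \zeta+Hv/\sqrt n\ \big|\ H\ \big|\ A'\ \bigr].
\]
Its rows are exchangeable.
Replacing $(g,g')$ by $(-g,-g')$ changes the sign of the first column and nothing else, so the law of $Z$ is invariant under this sign change.
In particular, $Z_{i1}$ is uncorrelated with the other entries of $Z_i$.
Since $\E Z_{i1}^2=\E\zeta_i^2+\E\|v\|^2/n=1$, we have $\E[Z_iZ_i^\top]=I_p$.

For two possible values $(H,v)$ and $(\tilde H,\tilde v)$, the bounds $\|v\|\le\sqrt n/2$ and $\|\tilde H\|\le8\sqrt n$ give
\[
\|Hv-\tilde H\tilde v\|/\sqrt n\le\tfrac12\|H-\tilde H\|_\Fro+8\|v-\tilde v\|.
\]
Therefore $Z$ is a $C$-Lipschitz function of $(A,A',g,g')$.

(Step 3) Let $\nu\in[0,\infty)^m$ be deterministic with $\sum_{j=2}^k\nu_j^2/a_j^2\le1/4$.
Put $u_j:=\nu_j\sgn(v_j)$ and $t^\pm:=(\pm a_1/2,u,0)\in T(a)$.
By the symmetry in Step 2, the deterministic function $t\mapsto\E F_t(Z)$ is even in the first coordinate of $t$.
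Its values at $t^+$ and $t^-$ are thus equal, and
\begin{equation}\label{eq:twopoints}
2M(a)\ge F_{t^+}(Z)-F_{t^-}(Z).
\end{equation}
With $w:=a_1v/(2\sqrt n)$, we have $\ip{Z_i}{t^\pm}=\pm a_1\zeta_i/2+\ip{H_i}{u\pm w}$.
The variables $\zeta$, $H$, and $v$ are independent, $\zeta_i$ is symmetric, and $H_i$ is rotation invariant.
Hence
\[
\E[F_{t^\pm}(Z)\mid v]=\Phi(\|u\pm w\|),\qquad\Phi(x):=\E\phi(a_1\zeta_1/2+xH_{11}).
\]

For each fixed $y$, the function $x\mapsto\E\phi(y+xH_{11})$ is even and convex, so it is nondecreasing on $[0,\infty)$.
Keeping only the contribution of the event $\zeta_1=0$, we find that for $x\ge0$,
\[
\Phi'(x)\ge\tfrac12\E[H_{11}\psi(xH_{11})]\ge\tfrac18\psi(x)\ge\frac{cx}{1+x}.
\]
Now $\ip{u}{w}=a_1\sum_j\nu_j|v_j|/(2\sqrt n)\ge0$ and $\|u+w\|^2-\|u-w\|^2=4\ip{u}{w}$.
Integrating $\Phi'$ gives
\[
\Phi(\|u+w\|)-\Phi(\|u-w\|)\ge\frac{c\ip{u}{w}}{1+\|u\|+\|w\|}.
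\]
We take expectations in \eqref{eq:twopoints} and use $\|u\|\le\|\nu\|$, $\|w\|\le a_1\sqrt{m/n}$, and $\E|v_j|\ge c$.
This yields
\begin{equation}\label{eq:nu}
\E M(a)\ge c\,\frac{(a_1/\sqrt n)\sum_{j=2}^k\nu_j}{1+\|\nu\|+a_1\sqrt{m/n}}.
\end{equation}

(Step 4) We choose $\nu$.
Write $d:=d_k-d_1=\sum_{j=2}^k\min\{1,a_j^2\}$.

If $a_k\ge1$, then $d=m$, and we take $\nu_j=a_k/(2\sqrt m)$.
This choice is admissible because $a_j\ge a_k$.
With $x=a_1\sqrt{d/n}$, the right-hand side of \eqref{eq:nu} is at least $cxa_k/(a_k+x)\ge c\min\{a_k,x\}/2$.

If $a_k<1$, we take $\nu_j=\min\{1,a_j^2\}/(2\sqrt d)$.
Both $\nu_j^2$ and $\nu_j^2/a_j^2$ are at most $\min\{1,a_j^2\}/(4d)$, so $\nu$ is admissible and $\|\nu\|\le1/2$.
Since $\sum_j\nu_j=\sqrt d/2$, the right-hand side of \eqref{eq:nu} is at least $c\min\{a_1\sqrt{d/n},\sqrt{d/m}\}$.
Finally, $d\ge ma_k^2$, which completes the proof.
\end{proof}

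\subsection{Proof of Lemma \ref{lem:labels}}
\begin{proof}
Fix a unit vector $u$.

(a) Write $\ip{Z_i}{u}=m_i+W_i$ with $m_i=\E\ip{Z_i}{u}$.
Condition (i) gives $\sum_im_i^2\le n$, and (ii) gives $\E W_i^{2j}\le2\,j!\,K^{2j}$ for $j\ge1$.
Since $2\,j!/(2j)!\le1/j!$, we have $\E\cosh(xW_i)\le\exp(K^2x^2)$ for all real $x$.

Let $V_i:=S_i\ip{Z_i}{u}$, and let $V_i'$ be an independent copy.
By Jensen's inequality, and because $\cosh$ is convex and even,
\[
\E e^{x(V_i-\E V_i)}\le\E\cosh\bigl(x(V_i-V_i')\bigr)\le\E\cosh(2xV_i)=\E\cosh\bigl(2x(m_i+W_i)\bigr).
\]
As $\log\cosh$ is convex, the last expression is at most
\[
\bigl(\cosh(4xm_i)\,\E\cosh(4xW_i)\bigr)^{1/2}\le\exp\bigl((4m_i^2+8K^2)x^2\bigr).
\]
Taking the product over $i$ proves (iii) with $L^2=8+16K^2\le(3+4K)^2$.

(b) Put $S=(S_1,\ldots,S_n)$ and $D(z):=\ip{\mu(z)}{zu}$.
Then
\[
\ip{\xi}{u}=\ip{S-\mu(Z)}{Zu}+D(Z)-\E D(Z).
\]
Conditionally on $Z$, the $L^q$ norm of the first term is at most $C\min\{\sqrt q,\sqrt n\}\|Zu\|$, by the inequalities of Hoeffding and Cauchy--Schwarz.
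By \eqref{eq:Zu}, its unconditional $L^q$ norm is at most $C(1+K)\sqrt{nq}$.

The set $\mathcal E=\{z:\|zu\|\le2\sqrt n\}$ has probability at least $3/4$.
For $z\in\mathcal E$ and any $z'$,
\[
|D(z')-D(z)|\le|\ip{\mu(z')}{(z'-z)u}|+|\ip{\mu(z')-\mu(z)}{zu}|\le(1+2\beta)\sqrt n\|z'-z\|_\Fro.
\]
Lemma \ref{lem:local} gives $\|D(Z)-\E D(Z)\|_{L^q}\le CK(1+\beta)\sqrt{nq}$.
Thus the centred variable $\ip{\xi}{u}$ has $L^q$ norm at most $C(1+K+K\beta)\sqrt{nq}$ for every $q\ge1$.
This implies (iii) \citep[Proposition 2.5.2]{vershynin2018}.
\end{proof}

\end{document}
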